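\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Approximating Tensor Networks from Polylogarithmic Sketches\\ by Merging Kronecker Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partition functions of graphical models, polynomial kernels and join sizes are all contractions of tensor networks. A sketch compresses each tensor separately, so that the contraction can be recovered up to $\eps$ times the product of the Frobenius norms. For a network with $m$ edges, the best published sketches keep $O(m/\eps^2)$ numbers per tensor on trees and $O(3^m/\eps^2)$ in general. We show that neither the cycles nor the size of the network force such growth. For every network of $n$ real tensors, our Kronecker Merging sketch (KM-Sketch) uses $\eps^{-O(1)}\log^4 n$ bits per tensor, whatever the orders and dimensions. For nonnegative tensors it uses $\eps^{-O(1)}\log n$ bits, and this dependence on $n$ is optimal. The proof shows that a large contraction forces all but a few tensors to be close to Kronecker products, and that the errors made by rounding these tensors do not accumulate. The Kronecker factors are then merged with shared random signs and phases. KM-Sketch is nonlinear, and necessarily so: linear sketches need dimension $\Omega(n/\eps^2)$ even on a path. Our results concern sketch size; we do not give a polynomial-time encoder.
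\end{abstract}

\section{Introduction}

Many quantities in machine learning are sums of products of local factors. The main example is the partition function of a discrete graphical model, which is the contraction of a tensor network with one tensor per factor \cite{robeva}. When the factors are large or are held by different parties, one would like to compress each of them on its own and estimate the contraction from the summaries.

The classical solution attaches a vector of random signs to every edge \cite{ams,dobra}. The estimate is unbiased, but each edge can multiply its second moment by almost $3$. The sketch size is therefore exponential in the number $m$ of edges.

Heddes et al.\ \cite{heddes} recently reduced the size to $O(m/\eps^2)$ for networks without cycles. For general networks their bound is $O(3^m/\eps^2)$. This leaves open how fast the summary of a single tensor has to grow with the network around it.

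We answer this question up to a constant factor for nonnegative tensors, and up to a polylogarithmic factor for real tensors, at every fixed accuracy. Our construction resembles the KF-RTRL algorithm of Mujika, Meier and Steger \cite{kfrtrl} for online gradients of recurrent networks. It writes each local term as a Kronecker product, merges the factors of many terms by adding them with random signs, and uses a contraction property to keep the errors from piling up. Our argument has analogous steps. General tensors are not Kronecker products and no contraction property is given, so the main work is to derive substitutes for both from the network itself.

We obtain the following results.
\begin{itemize}
\item Every real tensor network can be sketched with $\eps^{-O(1)}\log^4 n$ bits per tensor, and every nonnegative one with $\eps^{-O(1)}\log n$ bits.
\item A normalized contraction is exponentially small in the total squared distance of its tensors from Kronecker products.
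\item Rounding any number of tensors to their nearest Kronecker products changes the contraction by at most $25$ times the \emph{largest} single rounding error.
\item Every sketch needs $\Omega(\log n)$ bits, and every linear sketch needs dimension $\Omega(n/\eps^2)$. In particular, the bound of \cite{heddes} for trees is optimal among linear sketches.
\end{itemize}

\section{Related Work}

Random sign sketches go back to Alon, Matias and Szegedy \cite{ams} and were extended to multiple joins by Dobra et al.\ \cite{dobra}. TensorSketch \cite{pham} applies the idea to polynomial kernels, with a variance exponential in the degree. Ahle et al.\ \cite{ahle} removed the exponential by sketching along a binary tree. The closest work to ours is that of Heddes et al.\ \cite{heddes}, who use this construction for all acyclic networks and also give the bound for cyclic networks quoted above. We use their notion of error. All these sketches are linear. Other work computes compact decompositions of a single tensor or quantum state \cite{mahankali,bakshi}, which is a different task.

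In online learning, random signs were used to merge rank-one terms by Ollivier et al.\ \cite{ollivier} and by Tallec and Ollivier \cite{uoro}. KF-RTRL \cite{kfrtrl} showed that the noise drops sharply if a Kronecker factorization is extracted first and only the factors are merged.

For nonnegative tensors, the bound of a contraction by the product of the norms is a case of Finner's inequality \cite{finner}. Ellis et al.\ \cite{ellis} proved a stability theorem for the related uniform cover inequalities for sets. Our Lemma \ref{lem:few} is a statement of this kind for signed tensors. We derive it from the product test of Harrow and Montanaro \cite{harrow}, in the analysis of Soleimanifar and Wright \cite{sw}.

We borrow several other tools. Lemma \ref{lem:short} is a variant of weak regularity for tensors \cite{vega}, proved with Maurey's sampling argument \cite{pisier}. Separating a few important objects by random colors is standard \cite{color,ccf}. We recover signs through an identity of Haagerup \cite{haagerup}.

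\section{Tensor Networks and Sign Sketches}\label{sec:background}

A tensor network is a graph on the vertices $1,\dots,n$, with $n\ge2$, in which every edge carries an index of finite range. Vertex $v$ holds a real tensor $T_v$ with one leg per incident edge. The contraction is
\[
Z(T)=\sum_{i}\prod_{v=1}^n T_v(i_v),
\]
where $i$ runs over all assignments of the indices and $i_v$ is its restriction to the edges at $v$. We write $\|\cdot\|$ for the Frobenius norm. It always holds that $|Z(T)|\le\prod_v\|T_v\|$.

Parallel edges can be fused, and a missing edge can be given an index with one value. Hence we may assume that \emph{every two vertices share exactly one edge}. Graphical models fit this form \cite{heddes}. A variable that occurs in $q\ge2$ factors becomes a path of $q-1$ edges through them, and each inner factor is set to zero when its two copies of the variable differ. This preserves the norms, nonnegativity and the partition function. Variables private to one factor are summed out beforehand.

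In a \emph{sketch}, every vertex sends one message that depends only on its tensor, the graph and shared randomness. A decoder sees the graph, the randomness and the messages, and outputs $\hat Z$. The sketch is \emph{$\eps$-accurate} if for every input
\[
\Pr\Big[\,|\hat Z-Z(T)|\le\eps\prod_v\|T_v\|\,\Big]\ge\frac23 .
\]
Its size is the length of the longest message. It is \emph{linear} of dimension $s$ if each message consists of $s$ linear functionals of the tensor, chosen independently of the input.

The sign sketch contracts both ends of each edge $e$ with the same random sign vector $s_e$ and multiplies the $n$ resulting numbers. Its weakness shows on a very simple input. Suppose that every $T_v$ is a Kronecker product, and that both ends of $e$ hold the same unit vector $t_e$ with $N$ equal entries. Then $Z=1$, but the estimate $\prod_e\ip{s_e}{t_e}^2$ has second moment $(3-2/N)^m$.

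\section{Kronecker Merging Sketch}

KM-Sketch approximates each tensor by one or a few Kronecker products and transmits random combinations of their factors. To count bits, we assume that all nonzero norms lie in $[2^{-W},2^W]$ for some $W\ge2$.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1/2)$ and every network of $n$ tensors, KM-Sketch is $\eps$-accurate. Its size is
\begin{enumerate}
\item $\eps^{-O(1)}\log n+O(\log W)$ bits if the tensors are nonnegative, and
\item $\eps^{-O(1)}\log^4 n+O(\log W)$ bits for arbitrary real tensors.
\end{enumerate}
The implied constants do not depend on the graph or on the ranges of the indices.
\end{theorem}

A median of $O(\log(1/\beta))$ copies lowers the failure probability to $\beta$. We have not optimized the exponent of $1/\eps$, and our proof gives a few hundred. Some polynomial dependence is unavoidable, since one inner product already requires $\Omega(\eps^{-2})$ bits \cite{jks}.

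This section describes the construction, and the proofs are in the appendix. Each vertex sends its norm separately, so we assume $\|T_v\|=1$. A \emph{unit product} is a Kronecker product of unit vectors, one per leg. The injective norm $\|T\|_\inj$ is the largest inner product of $T$ with a unit product. Let $\tau_v$ be a maximizer for $T_v$ and put
\[
\alpha_v=\|T_v\|_\inj,\qquad \gamma_v=1-\alpha_v^2=\|T_v-\alpha_v\tau_v\|^2 .
\]
We use the parameters
\begin{equation}\label{eq:par}
\begin{gathered}
\eta=(\eps/125)^2,\qquad K=\lceil 18\ln(1/\eps)/\eta\rceil,\qquad \delta=\eps/(10K),\\
R=\lceil\delta^{-4}\rceil,\qquad B=10K^2,\qquad \zeta=\eps^2/(3600B^3R^3).
\end{gathered}
\end{equation}
None of them depends on $n$. A vertex is \emph{light} if $\gamma_v\le\eta$ and \emph{heavy} otherwise. Given a coloring of the vertices, the \emph{cell} $\{c,c'\}$ is the set of edges whose endpoints have colors $c$ and $c'$, where $c=c'$ is allowed.

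\begin{algorithm}[ht]
\caption{--- KM-Sketch for tensors of norm one}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Shared randomness:} independent uniform colors $\chi(v)\in\{1,\dots,B\}$, and for each cell the randomness of Lemma \ref{lem:merge} with accuracy $\zeta$ and failure probability $1/(10B^2R^2)$
\vspace{1mm}
\STATE {\bfseries /* Vertex $v$: extract Kronecker factors */}
\STATE $\tilde T_v\leftarrow\alpha_v\tau_v$ if $v$ is light, and the $R$-term expansion of Lemma \ref{lem:short} if $v$ is heavy
\STATE Send the coefficients of $\tilde T_v$ and whether $v$ is heavy
\vspace{1mm}
\STATE {\bfseries /* Vertex $v$: merge the factors */}
\STATE For each term of $\tilde T_v$ and each color $c$, send the message of Lemma \ref{lem:merge} for the factors of this term in the cell $\{\chi(v),c\}$
\vspace{1mm}
\STATE {\bfseries /* Decoder */}
\STATE If more than $K$ vertices are heavy, or two heavy vertices share a color, output $0$
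\STATE Otherwise estimate all quantities in Equation \eqref{eq:coarse} and output its right-hand side
\end{algorithmic}
\end{algorithm}

\subsubsection*{Theoretical motivation of KM-Sketch}

The first step is to see that the bad input of Section \ref{sec:background} is typical of all inputs with a large contraction.

\begin{lemma}\label{lem:few}
If all tensors have norm one, then $|Z(T)|\le\exp\big(-\frac1{18}\sum_v\gamma_v\big)$.
\end{lemma}

So the answer $0$ is accurate whenever more than $K$ vertices are heavy. Next we round the light vertices. The triangle inequality bounds the error by $\sum_v\sqrt{\gamma_v}$, which can be of order $\sqrt n$ even if $\sum_v\gamma_v=1$. The true error does not depend on $n$.

\begin{lemma}\label{lem:stable}
Let all tensors have norm one, and let $U$ be any set of vertices with $\gamma_u\le\eta$ for $u\in U$. Replacing $T_u$ by $\alpha_u\tau_u$ for all $u\in U$ changes the contraction by at most $25\sqrt\eta$.
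\end{lemma}

The residual of a best Kronecker approximation deviates from it on at least two legs. It can therefore contribute only if two different neighbors disagree with the factors of $\tau_u$. Any such disagreement also shrinks the rest of the network and damps all later errors. This damping takes over the role of the spectral norm assumption in \cite{kfrtrl}.

The heavy vertices are few, so we can afford several terms for each of them.

\begin{lemma}\label{lem:short}
For every $T$ of norm one and $\delta\in(0,1)$ there is a linear combination $\tilde T$ of $\lceil\delta^{-4}\rceil$ unit products, with coefficients in $[-1,1]$, such that $\|\tilde T\|\le1$ and $\|T-\tilde T\|_\inj\le2\delta$.
\end{lemma}

A unit product still has $n-1$ factors, and we cannot spend even one bit on each. The next lemma merges them.

\begin{lemma}\label{lem:merge}
Consider a simple graph on at most $n$ vertices. For each edge $e=uv$, let $u$ hold a unit vector $t_{uv}$ and let $v$ hold a unit vector $t_{vu}$. Put $\rho_e=\ip{t_{uv}}{t_{vu}}$. For $\zeta,\beta\in(0,1/2)$, the product $\prod_e\rho_e$ can be estimated within $\zeta$, with probability $1-\beta$, from a sketch of size
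\begin{enumerate}
\item $\zeta^{-O(1)}\log n\,\log(1/\beta)$ if $\rho_e\ge-1/\sqrt2$ for all edges but at most one, and
\item $\zeta^{-O(1)}\log^4 n\,\log(1/\beta)$ in general.
\end{enumerate}
\end{lemma}

Here each vertex adds up its factors with random signs, and the two ends of an edge use opposite signs. When the decoder sums the messages, only the differences $t_{uv}-t_{vu}$ remain. In the first case their total squared length is $O(\log(1/\zeta))$ unless the product is negligible. In the second case the same method gives the absolute value, and random phases give the sign.

It remains to combine the pieces. Suppose that the heavy vertices have distinct colors. Let $a_c$ select a term of the heavy vertex of color $c$; if there is no such vertex, $a_c$ takes a single value. Let $Q_{cc'}(a_c,a_{c'})$ be the product, over the edges of the cell $\{c,c'\}$, of the inner products of the selected factors. Let $d_c(a)$ be $Q_{cc}(a,a)$ times the product of the selected coefficients of all vertices of color $c$. Multilinearity gives
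\begin{equation}\label{eq:coarse}
Z(\tilde T)=\sum_{a_1,\dots,a_B}\ \prod_c d_c(a_c)\prod_{c<c'}Q_{cc'}(a_c,a_{c'}).
\end{equation}
There are at most $B^2R^2$ numbers $Q$, and Lemma \ref{lem:merge} estimates each of them. The sum has up to $R^K$ terms, but polynomial accuracy suffices. The reason is that the perturbed sum is again the contraction of a network on $B$ vertices, whose tensors have moved only slightly.

\subsubsection*{Comparison of KM-Sketch with linear sketches}

For fixed $\eps$ and $W$, the size falls from exponential in $m$ for general networks, and from linear in $m$ for trees \cite{heddes}, to polylogarithmic in $n$. On the input of Section \ref{sec:background}, the merged signs cancel exactly. Because of the large power of $1/\eps$, the gain appears only when $n$ is large compared with $1/\eps$.

Linear sketches remain preferable in two respects. They support additive updates, and they are fast to compute. Our encoder needs its whole tensor and solves rank-one approximation problems, which are NP-hard in general \cite{hillar}. Our decoder takes $n(\eps^{-1}\log n)^{O(1)}+2^{\eps^{-O(1)}}$ arithmetic operations.

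Lemma \ref{lem:few} also limits the common error guarantee. For any sketch, that guarantee improves on the answer $0$ only if $\sum_v\gamma_v\le18\ln(1/\eps)$.

\section{Lower Bounds}

The following theorem shows that the first part of Theorem \ref{thm:main} has the right dependence on $n$, and that no linear sketch comes close to either part.

\begin{theorem}\label{thm:lower}
Let $\eps\in(0,1/2)$ and let the graph be a path on $n$ vertices.
\begin{enumerate}
\item Every $\eps$-accurate sketch has size at least $\frac12\log_2n-O(1)$ bits, even for nonnegative tensors and $W=2$.
\item For suitable index ranges, every $\eps$-accurate linear sketch of real tensors has dimension at least $n/(64\eps^2)$, whatever its decoder.
\end{enumerate}
\end{theorem}

In both proofs the contraction equals the product of the norms. A vertex can describe its norm to the required precision with logarithmically many bits, whereas linear measurements reveal it only slowly.

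\section{Conclusion}

At every fixed accuracy, the partition function of a graphical model with $n$ factors can be estimated from $O(\log n)$ bits per factor, relative to the product of the factor norms, and this is optimal. For signed tensor networks the answer lies between $\log n$ and $\log^4n$. The upper bounds hold for all graphs and are exponentially smaller than what linear sketches can achieve on a path.

Three questions remain. We do not know whether signed tensors need more than $O(\log n)$ bits, whether the dependence on $\eps$ can be brought close to $\eps^{-2}$, or whether a sketch of polylogarithmic size can be computed in polynomial time.

\appendix
\section{Appendix}

\subsection{Basic Notation}

Every two vertices share exactly one edge, except in Lemma \ref{lem:merge} and Theorem \ref{thm:lower}, where edges may be absent. Empty products equal $1$. Given an order of the vertices, $F_v$ denotes $T_v$ viewed as a linear map from its legs towards earlier vertices to its other legs. We write $\|F_v\|_{\rm op}$ for its spectral norm.

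\begin{claim}\label{cl:basic}
(a) For every order, $|Z(T)|\le\prod_v\|F_v\|_{\rm op}$. (b) If some legs are left open, the contracted tensor has norm at most $\prod_v\|T_v\|$. (c) For every $v$, $|Z(T)|\le\|T_v\|_\inj\prod_{w\ne v}\|T_w\|$.
\end{claim}

\begin{proof}
Start from the scalar $1$ and contract the vertices in order. Up to a permutation of legs, step $v$ applies $F_v\otimes I$. This gives (a), and also (b) because $\|F_v\|_{\rm op}\le\|T_v\|$.

For (c), fix the indices $i$ on all edges not incident to $v$. Each $T_w$ with $w\ne v$ becomes a vector $T_w(i_w,\cdot)$, so
\[
|Z(T)|\le\|T_v\|_\inj\sum_i\prod_{w\ne v}\|T_w(i_w,\cdot)\| .
\]
The sum is the contraction of a network whose tensors have norms $\|T_w\|$. Now apply (b).
\end{proof}

\subsection{Proof of Lemma \ref{lem:few}}

For a tensor $T$ of norm one, let $S_e$ swap the two copies of leg $e$ in $T\otimes T$. These operators commute and have eigenvalues $\pm1$. Let $w_j(T)$ be the squared norm of the component of $T\otimes T$ on which exactly $j$ of them equal $-1$. The next claim and its proof are from \cite{sw}. We include the proof because we need it over the reals.

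\begin{claim}\label{cl:test}
$w_0(T)\le\frac23+\frac13\|T\|_\inj^4$.
\end{claim}

\begin{proof}
We use induction on the number of legs. For one leg both sides equal $1$. Otherwise let $T=\sum_i\sqrt{\lambda_i}\,a_i\otimes b_i$ be a singular value decomposition along the first leg, with $\lambda_1$ largest. Then $\|T\|_\inj^2\ge\lambda_1\|b_1\|_\inj^2$.

Symmetrizing the first leg of $T\otimes T$ leaves a vector of squared norm $(1+\sum_i\lambda_i^2)/2$. Its component along $a_1\otimes a_1$ is $\lambda_1(a_1\otimes a_1)\otimes(b_1\otimes b_1)$. The other symmetrizations keep this component orthogonal to the rest. Hence
\[
w_0(T)\le\lambda_1^2w_0(b_1)+\frac{1+\sum_i\lambda_i^2}{2}-\lambda_1^2
\le\frac{\|T\|_\inj^4}{3}+\frac12+\frac{\lambda_1^2}{6}+\frac12\sum_{i>1}\lambda_i^2 .
\]
The claim follows from $\sum_{i>1}\lambda_i^2\le(1-\lambda_1)\min(\lambda_1,1-\lambda_1)\le(1-\lambda_1^2)/3$.
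\end{proof}

In particular, $1-w_0(T_v)\ge\gamma_v/3$. Order the vertices by independent uniform times in $[0,1]$, and let $I_v$ be the set of legs of $v$ towards earlier vertices. Then
\[
\|F_v\|_{\rm op}^4\le\operatorname{tr}\big((F_v^TF_v)^2\big)=\Big\langle T_v\otimes T_v,\prod_{e\in I_v}S_e\,(T_v\otimes T_v)\Big\rangle .
\]
The legs of $v$ lead to distinct vertices. Given that $v$ has time $p$, they therefore belong to $I_v$ independently with probability $p$. The conditional mean of the right-hand side is thus $\sum_jw_j(T_v)(1-2p)^j$. Since $\int_0^1(1-2p)^j\,dp\le1/3$ for $j\ge1$,
\[
\E\|F_v\|_{\rm op}^4\le1-\tfrac23\big(1-w_0(T_v)\big)\le1-\tfrac29\gamma_v .
\]
If $Z(T)\ne0$, Claim \ref{cl:basic}(a) and $\ln x\le x-1$ give
$4\ln|Z(T)|\le\sum_v\E\ln\|F_v\|_{\rm op}^4\le-\frac29\sum_v\gamma_v$. \qed

\subsection{Proof of Lemma \ref{lem:stable}}

We round the vertices one at a time. We define a disagreement $\mu_u$ for each step, and show that the error of step $u$ is at most a multiple of $\mu_u$ that decays exponentially in the earlier disagreements.

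Number the vertices so that $U=\{1,\dots,k\}$. For $u\le k$ write $\tau_u=\bigotimes_{v\ne u}t_{uv}$ and $\Delta_u=T_u-\alpha_u\tau_u$. Let $P_{uv}=t_{uv}t_{uv}^T$ act on the edge $uv$. Let $E_u$ be the contraction of the tensors $\alpha_w\tau_w$ for $w<u$ and $T_v$ for $v>u$, with the legs towards $u$ left open. The total change of the contraction is $\sum_{u\le k}\ip{\Delta_u}{E_u}$.

\paragraph{Measures of disagreement.}
For $w<u\le k$ put $x_{wu}=1-\ip{t_{wu}}{t_{uw}}^2$. For $u\le k$ define
\[
r_u=\prod_{w<u}(1-x_{wu}),\qquad p_u=\sum_{w<u}x_{wu}.
\]
For $u\le\min(v,k+1)$ let $\nu_v(u)=\|\prod_{w<u}P_{wv}T_v\|^2$, so that $\nu_v(1)=1$. For $u\le k$ and $v>u$ put
\[
q_{uv}=\nu_v(u)-\nu_v(u+1)=\Big\|(I-P_{uv})\prod_{w<u}P_{wv}T_v\Big\|^2,\qquad q_u=\sum_{v>u}q_{uv}.
\]
Finally, for $u\le k$ and every vertex $v$, let
\[
\mu_u=p_u+2q_u,\qquad \psi_v(u)=\frac{1+\nu_v(\min(u,v))}2\in[\tfrac12,1],\qquad
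N_u=\prod_{w<u}\alpha_w^2r_w\prod_{v>u}\psi_v(u).
\]

\paragraph{The error of one step.}
Since $\tau_u$ is a maximizer, contracting $T_u$ with all its factors except $t_{uv}$ gives $\alpha_ut_{uv}$. Hence $\Delta_u$ is orthogonal to every Kronecker product that differs from $\tau_u$ in at most one factor. For $\lambda\ge0$ let
\[
J=\bigotimes_{v\ne u}\Big(P_{uv}+\sqrt{1+\lambda}\,(I-P_{uv})\Big).
\]
Then $\Delta_u$ lies in the sum of the eigenspaces of $J$ with eigenvalue at least $1+\lambda$. Therefore
\[
|\ip{\Delta_u}{E_u}|=|\ip{J^{-1}\Delta_u}{JE_u}|\le\frac{\sqrt\eta}{1+\lambda}\,\|JE_u\| .
\]
To bound $\|JE_u\|$, evaluate the edges among the vertices $w<u$ exactly. Absorb each vector $t_{wv}$ with $w<u<v$ into $T_v$. Absorb each factor of $J$ into the vector $t_{wu}$ or the tensor $T_v$ on which it acts. Every neighbor receives exactly one such factor, so Claim \ref{cl:basic}(b) gives
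\[
\|JE_u\|^2\le\prod_{w<u}\alpha_w^2r_w\prod_{w<u}(1+\lambda x_{wu})\prod_{v>u}\big(\nu_v(u)+\lambda q_{uv}\big)\le N_u\,e^{\lambda\mu_u}.
\]
The last step uses $\nu_v(u)+\lambda q_{uv}\le\psi_v(u)(1+2\lambda q_{uv})$. Take $\lambda=0$ if $\mu_u\ge1$, take $\lambda=1/\mu_u-1$ if $0<\mu_u<1$, and let $\lambda\to\infty$ if $\mu_u=0$. In all cases
\begin{equation}\label{eq:step}
|\ip{\Delta_u}{E_u}|\le\sqrt{e\,\eta\,N_u}\;\min(1,\mu_u).
\end{equation}

\paragraph{Damping.}
We bound $N_u$ in two ways. First, $r_w\le e^{-p_w}$ gives
\begin{equation}\label{eq:damp1}
N_u\le\exp\Big(-\sum_{w<u}p_w\Big).
\end{equation}
Second, fix $w\le k$ and let $\Pi=\prod_{w'<w}P_{w'w}$. Then $\|\Pi\tau_w\|^2=r_w$, and so
\[
1-\nu_w(w)=\|(I-\Pi)T_w\|^2\le2\alpha_w^2(1-r_w)+2\gamma_w=2(1-\alpha_w^2r_w).
\]
Thus $\alpha_w^2r_w\le\psi_w(w)=\psi_w(u)$ for $w<u$. As $\psi_u(u)\ge1/2$, we get $N_u\le2\prod_v\psi_v(u)$. Moreover $1-\psi_v(u)=\frac12\sum_{w<\min(u,v)}q_{wv}$. Summing over $v$ yields
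\begin{equation}\label{eq:damp2}
N_u\le2\exp\Big(-\frac12\sum_{w<u}q_w\Big).
\end{equation}
Let $M_u=\sum_{w<u}\mu_w$. The geometric mean of \eqref{eq:damp1} and \eqref{eq:damp2}, with weights $1/5$ and $4/5$, gives $N_u\le2e^{-M_u/5}$.

By concavity, $\min(1,\mu)\le(1-e^{-\mu/10})/(1-e^{-1/10})$ for $\mu\ge0$. Substituting into \eqref{eq:step}, we obtain a telescoping sum:
\[
\sum_{u\le k}|\ip{\Delta_u}{E_u}|\le\frac{\sqrt{2e\eta}}{1-e^{-1/10}}\sum_{u\le k}\big(e^{-M_u/10}-e^{-M_{u+1}/10}\big)\le25\sqrt\eta .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:short}}

Let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|_\inj$. Its unit ball is the convex hull of the unit products. Let $S$ minimize $\frac12\|T-S\|^2+\delta\|S\|_*$. The optimality conditions are $\|T-S\|_\inj\le\delta$ and $\ip{T-S}{S}=\delta\|S\|_*$. They give $\|S\|^2+\delta\|S\|_*=\ip TS\le\|S\|$, hence $\|S\|\le1$ and $\|S\|_*\le1/\delta$.

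Write $S=\|S\|_*\,\E[\tau]$ for a random unit product $\tau$. Let $S'$ be $\|S\|_*$ times the average of $R=\lceil\delta^{-4}\rceil$ independent copies of $\tau$. Then $\E\|S'-S\|^2\le1/(\delta^2R)\le\delta^2$. Fix an outcome with $\|S'-S\|\le\delta$ and put $\tilde T=S'/\max(1,\|S'\|)$. This is the projection of $S'$ onto the unit ball, which contains $S$. Hence $\|\tilde T-S\|_\inj\le\|\tilde T-S\|\le\delta$. The coefficients are at most $1/(\delta R)\le1$. \qed

\subsection{Proof of Lemma \ref{lem:merge}}

By taking medians, it suffices to succeed with probability $2/3$. Write $P=\prod_e\rho_e$.

Both parts color the vertices independently and uniformly with $b\ge2$ colors. This coloring is independent of the one in Algorithm \ref{alg}. There are at most $b^2$ cells. Two distinct edges lie in the same cell with probability $1/b$ if they share a vertex, and with probability at most $2/b^2\le1/b$ otherwise. For weights $x_e\ge0$ with sum $X$ and a cell $C$, put
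\[
P_C=\prod_{e\in C}\rho_e,\qquad D_C=\sum_{e\in C}x_e,\qquad S_C=\sum_{\{e,f\}\subseteq C,\ e\ne f}x_ex_f .
\]
By Markov's inequality, with probability at least $9/10$,
\begin{equation}\label{eq:coll}
\sum_CS_C\le5X^2/b .
\end{equation}

\paragraph{Part 1: the messages.}
Take $x_e=1-\rho_e=\frac12\|t_{uv}-t_{vu}\|^2\in[0,2]$ and
\[
L=2+5\ln(1/\zeta),\qquad b=\lceil90L^2/\zeta\rceil,\qquad\theta=\zeta/(8L).
\]
For each edge $e$ and $j=1,\dots,N$, draw a vector $s_{e,j}$ of independent signs. For each color $c$ and each $j$, vertex $v$ sends
\[
y_{v,c,j}=\sum_{w}\operatorname{sgn}(w-v)\,\ip{s_{vw,j}}{t_{vw}},
\]
where $w$ runs over the neighbors of $v$ of color $c$. Adding the entries that belong to a cell $C$, the decoder obtains
\[
Y_{C,j}=\sum_{uv\in C,\ u<v}\ip{s_{uv,j}}{t_{uv}-t_{vu}},\qquad \hat D_C=\frac1{2N}\sum_jY_{C,j}^2 .
\]
For a fixed vector $z$ and independent sign vectors $s_j$, the average of $\ip{s_j}{z}^2$ over $N$ trials lies in $(1\pm\theta/2)\|z\|^2$ except with probability $2e^{-\Omega(N\theta^2)}$ \cite{achlioptas}. So for some $N=O(\theta^{-2}\log b)$, all cells satisfy $|\hat D_C-D_C|\le\theta D_C/2$ with probability $9/10$.

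Since $\E y_{v,c,j}^2\le n$, all entries are at most $10n\sqrt{bN}$ in absolute value with probability $99/100$. We clip them to this range and round them to multiples of $\theta/(10nb)$. Each then takes $O(\log(n/\zeta))$ bits, which gives the stated size. Rounding moves $\hat D_C^{1/2}$ by at most $\theta/(10b)$. After rounding we therefore have
\begin{equation}\label{eq:D}
|\hat D_C-D_C|\le\theta(D_C+b^{-2})\ \text{ for all }C,\qquad\text{so}\qquad\sum_C|\hat D_C-D_C|\le\theta(X+1).
\end{equation}

\paragraph{Part 1: the decoder.}
Assume \eqref{eq:coll} and \eqref{eq:D}. If $\sum_C\hat D_C>2L$, the decoder outputs $0$. In this case $X\ge L$. Every $\rho\in[-1/\sqrt2,1]$ satisfies $|\rho|\le e^{-(1-\rho)/5}$, and the one exceptional edge has $x_e\le2$. Hence $|P|\le e^{-(X-2)/5}\le\zeta$.

Otherwise $X\le3L$. The decoder clips each $1-\hat D_C$ to $[-1,1]$ and outputs the product. For $x_j\in[0,2]$ we have
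\[
\prod_j(1-x_j)=1-\sum_jx_j\prod_{i<j}(1-x_i),\qquad\Big|\prod_{i<j}(1-x_i)-1\Big|\le\sum_{i<j}x_i .
\]
Thus $|P_C-(1-D_C)|\le S_C$. All factors lie in $[-1,1]$, so the error of the product is at most
\[
\sum_C\big(|\hat D_C-D_C|+S_C\big)\le4\theta L+45L^2/b\le\zeta .
\]

\paragraph{Part 2: the absolute value.}
Apply Part 1 to the vectors $t_{uv}\otimes t_{uv}$, whose inner products are $\rho_e^2\ge0$, with accuracy $\zeta^2/9$ and failure probability $1/10$. The square root of the positive part of the result is within $\zeta/3$ of $|P|$. If $|P|\le\zeta/3$, either sign gives an error of at most $\zeta$. It remains to find the sign when $|P|>\zeta/3$.

\paragraph{Part 2: the sign.}
Now take $x_e=1-\rho_e^2$. From $P^2\le e^{-X}$ we get $X\le L':=2\ln(3/\zeta)$. Let $\ell=\ln(3n^2)$ and use a fresh coloring with $b=\lceil10L'^2\ell^2\rceil$ colors. Assume \eqref{eq:coll}, so that $S_C\le1/(2\ell^2)$ for every cell. If $x_1\ge x_2\ge\cdots$ are the weights in a cell, then
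\begin{equation}\label{eq:rest}
\Big(\sum_{j\ge2}x_j\Big)^2\le x_1\sum_{j\ge2}x_j+2\sum_{2\le i<j}x_ix_j\le2S_C\le\ell^{-2}.
\end{equation}

Draw independent standard complex Gaussian vectors $g_e$, and let $\phi_{uv}=g_{uv}^Tt_{uv}/|g_{uv}^Tt_{uv}|$. On each edge, the smaller endpoint uses its phase and the larger endpoint uses the conjugate of its phase. For each color, a vertex sends the product of the phases it uses towards that color. The decoder can then compute
\[
\Phi_C=\prod_{uv\in C,\ u<v}\phi_{uv}\overline{\phi_{vu}}.
\]
Haagerup's identity \cite{haagerup} states that for unit vectors with real inner product $\rho$,
\[
\E\big[\phi_{uv}\overline{\phi_{vu}}\big]=\rho\,\kappa(\rho),\qquad
\kappa(\rho)=\int_0^{\pi/2}\frac{\cos^2\omega\,d\omega}{\sqrt{1-\rho^2\sin^2\omega}}=\int_0^1\sqrt{\frac{1-y^2}{1-\rho^2y^2}}\,dy .
\]
Clearly $\pi/4\le\kappa\le1$, and $\kappa(\pm1)=1$. For $x=1-\rho^2>0$, the inequalities $\sqrt a\ge a$ on $[0,1]$ and $y^{-2}-1\ge2(1-y)$ give
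\[
1-\kappa(\rho)\le\int_0^1\frac{x\,dy}{y^{-2}-1+x}\le\frac x2\ln\Big(1+\frac2x\Big)\le\frac x2\ln\frac3x .
\]
Consequently
\[
-\ln\kappa(\rho)\le\frac{1-\kappa(\rho)}{\kappa(\rho)}\le x\ln\frac3x=x\ell+x\ln\frac1{n^2x}\le x\ell+\frac1{en^2}.
\]
Use $\kappa\ge\pi/4$ for an edge of largest weight in $C$, and the last bound together with \eqref{eq:rest} for the other edges. This gives
\[
\prod_{e\in C}\kappa(\rho_e)\ge\frac\pi4\,e^{-1-1/e}>\frac16 .
\]
Since $|P_C|\ge|P|>\zeta/3$, the mean $\E\Phi_C=P_C\prod_{e\in C}\kappa(\rho_e)$ is real, has the sign of $P_C$, and exceeds $\zeta/18$ in absolute value.

Round all transmitted angles to within $\zeta/(100n)$, which moves $\Phi_C$ by at most $\zeta/100$. By Hoeffding's inequality, the averages of $\operatorname{Re}\Phi_C$ over $O(\zeta^{-2}\log b)$ independent draws of the $g_e$ have the correct signs in all cells with probability $9/10$. The product of these signs is the sign of $P$.

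The total failure probability is at most $3/10$. Each vertex sends $O(b\,\zeta^{-2}\log b)$ angles of $O(\log(n/\zeta))$ bits, which is at most $\zeta^{-O(1)}\log^4n$ bits. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Assume first that all norms equal one. If more than $K$ vertices are heavy, Lemma \ref{lem:few} gives $|Z(T)|\le e^{-\eta K/18}\le\eps$, so the output $0$ is accurate. Suppose from now on that at most $K$ vertices are heavy.

\paragraph{Rounding the tensors.}
Replacing the light tensors costs at most $25\sqrt\eta=\eps/5$ by Lemma \ref{lem:stable}. Then replace the heavy tensors one by one. All norms stay at most one, so each replacement costs at most $2\delta$ by Claim \ref{cl:basic}(c). Hence $|Z(T)-Z(\tilde T)|\le2\eps/5$.

\paragraph{Estimating the cells.}
The heavy vertices have distinct colors except with probability $K^2/(2B)=1/20$. Fix such a coloring. For each cell and each choice of terms at its at most two heavy vertices, the corresponding messages form a run of Lemma \ref{lem:merge} on a fixed input. By a union bound, with probability $9/10$ all estimates satisfy $|\hat Q-Q|\le\zeta$. We clip them to $[-1,1]$. The coefficients are sent as numbers in $[-1,1]$ with error at most $\zeta/n$. It follows that $|\hat d_c(a)-d_c(a)|\le2\zeta$.

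For real tensors we use Part 2 of Lemma \ref{lem:merge}. For nonnegative tensors we can use Part 1, as follows. A light vertex chooses $\tau_v$ with nonnegative factors, which is possible because taking absolute values does not decrease $\ip{T_v}{\tau_v}$. A heavy vertex flips each factor, if necessary, so that its negative part has norm at most $1/\sqrt2$, and moves the signs into the coefficient. Then $\rho_e\ge-1/\sqrt2$ on every edge with a light endpoint. Each cell contains at most one other edge.

\paragraph{Stability of Equation \eqref{eq:coarse}.}
For $c\ne c'$, let $\xi_{cc'}(a)$ be the Kronecker product of the factors that color $c$ holds in the cell $\{c,c'\}$ when $a_c=a$. These are unit vectors, and $Q_{cc'}(a,a')=\ip{\xi_{cc'}(a)}{\xi_{c'c}(a')}$. The tensor
\[
X_c=\sum_ad_c(a)\bigotimes_{c'\ne c}\xi_{cc'}(a)
\]
is the contraction of the tensors $\tilde T_v$ of color $c$ along the edges between them. So $\|X_c\|\le1$ by Claim \ref{cl:basic}(b), and $Z(X)=Z(\tilde T)$.

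For $c<c'$, append $R$ coordinates to the edge $cc'$ and define
\[
\hat\xi_{cc'}(a)=\big(\xi_{cc'}(a),\ \sqrt\zeta\,e_a\big),\qquad
\hat\xi_{c'c}(a')=\Big(\xi_{c'c}(a'),\ \zeta^{-1/2}\sum_a(\hat Q_{cc'}-Q_{cc'})(a,a')\,e_a\Big),
\]
where $e_a$ is a standard basis vector. The inner product of these two vectors is exactly $\hat Q_{cc'}(a,a')$. Hence the decoder outputs $Z(\hat X)$, where $\hat X_c=\sum_a\hat d_c(a)\bigotimes_{c'\ne c}\hat\xi_{cc'}(a)$.

Pad the original vectors with zeros. Each appended part has squared norm at most $R\zeta$, so
\[
\Big\|\bigotimes_{c'\ne c}\hat\xi_{cc'}(a)-\bigotimes_{c'\ne c}\xi_{cc'}(a)\Big\|^2\le(1+R\zeta)^B-1\le2BR\zeta\le1 .
\]
Since $|d_c(a)|\le1$, the choice of $\zeta$ in \eqref{eq:par} gives
\[
\|\hat X_c-X_c\|\le R\big(4\zeta+\sqrt{2BR\zeta}\big)\le\frac{\eps}{10B}.
\]
By multilinearity and Claim \ref{cl:basic}(b), $|Z(\hat X)-Z(X)|\le(1+\eps/(10B))^B-1\le\eps/5$. The total error is at most $3\eps/5$, with probability at least $0.85$.

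\paragraph{Norms and size.}
In general, each vertex reports whether its tensor is zero, in which case $Z=0$. Otherwise it sends $\ln\|T_v\|$ to within $\eps/(20n)$, using $O(\log(nW/\eps))$ bits, and sketches $T_v/\|T_v\|$. The decoder rescales its output by the estimated product of the norms. This product has relative error at most $\eps/10$, which adds at most $\eps/5$ to the normalized error.

Besides its norm, a vertex sends at most $R$ coefficients and $RB$ messages of Lemma \ref{lem:merge}. As $R$, $B$ and $1/\zeta$ are $\eps^{-O(1)}$, the stated sizes follow. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

\paragraph{Part 1.}
Let every index have one value, and let $T_v=e^{U_v}$ with independent uniform $U_v\in[0,1]$. By averaging, we may fix the shared randomness. An accurate answer places $\sum_vU_v$ in an interval of length at most $\ln3$ that is determined by the messages.

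Given the messages, the $U_v$ are independent, and each is uniform on the preimage of its message. For messages of $s$ bits, this preimage has measure at least $2^{-s-1}$ with probability at least $1/2$. A uniform variable on a set of measure $p$ has variance at least $p^2/12$. So with probability $1-o(1)$, at least $n/3$ of the preimages are this large, and the conditional variance of the sum is $\sigma^2\ge n4^{-s}/144$.

The summands are bounded, so by the Berry--Esseen theorem every interval of length $\ln3$ has conditional probability $O(1/\sigma)$. The success probability is therefore at most $o(1)+O(2^s/\sqrt n)$. This forces $s\ge\frac12\log_2n-O(1)$.

\paragraph{Part 2.}
Let $k=\lfloor n/2\rfloor$. For $i\le k$, the edge between vertices $2i-1$ and $2i$ has dimension $N$, and both vertices hold the same vector $y_i$. All other edges have dimension one, and a leftover vertex holds the scalar $1$. Then $Z=\prod_i\|y_i\|^2=\prod_v\|T_v\|$.

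Let the entries of the $y_i$ be independent centered Gaussians, of variance $1$ under one hypothesis and $e^\lambda$ under the other, where $\lambda=3\eps/k$. As $N\to\infty$, the ratio $Z/N^k$ tends in probability to $1$ and to $e^{3\eps}$, respectively. Since $(1+\eps)/(1-\eps)<e^{3\eps}$, an accurate answer tells the hypotheses apart. The two distributions of the decoder's view must therefore have total variation distance at least $1/3-o(1)$.

Given the shared randomness, a linear sketch of dimension $s$ depends only on the projection of each $y_i$ onto a fixed subspace of dimension at most $2s$. The Kullback--Leibler divergence between the two views is thus at most
\[
2sk\cdot\tfrac12\big(e^{-\lambda}-1+\lambda\big)\le\frac{sk\lambda^2}{2}=\frac{9s\eps^2}{2k}.
\]
Pinsker's inequality gives $s\ge(4/81-o(1))\,k/\eps^2$. Since $k\ge n/3$, this is at least $n/(64\eps^2)$ for large $N$. \qed

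\end{document}
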